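\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}

\title{The price of strong opacity in supercritical random\\ discrete-event systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong current-state, initial-state and infinite-step opacity have exponential worst-case verification bounds, as do the standard notions. We show that on typical plants the two families behave very differently. Consider an $n$-state plant with at least two observable events, in which each $\sigma$-transition is present independently with probability $c_\sigma/n$, where $c_\sigma>1$ for every observable $\sigma$. The secret states are chosen after the plant is drawn. With high probability, the standard notions can be verified in polynomial time for every secret set. On the same plants, with $\lceil\log^6 n\rceil$ initial states, the choice of the secret set makes each strong notion encode any linear-space computation on up to $n/\log^{O(1)}n$ bits. Thus, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no algorithm verifies a strong notion in polynomial time for all secret sets of size at most $n^\varepsilon$ on a constant fraction of these plants. The cost is governed by the number $s$ of secret states. The concurrent composition used for verification has $n^{O(s+1)}$ states whenever $s\le n/\log^{12}n$, and for $s$ at least a fixed power of $\log n$ it can have $2^{s/\log^{O(1)}n}$ states.
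\end{abstract}

\section{Introduction}\label{sec1}

An intruder who knows the model of a discrete-event system (DES) and watches some of its events may deduce facts that were meant to stay secret. Opacity rules this out. Its standard versions, namely current-state, initial-state, $K$-step and infinite-step opacity, require that the intruder is never certain that the state at a particular instant is secret \cite{SH,WL,YL}. They still allow the intruder to be certain that a secret state was visited at \emph{some} instant. Strong $K$-step opacity \cite{FM} and strong infinite-step opacity (Inf-SSO) \cite{MYL,Han} were introduced to exclude such inferences. Han, Zhang, Zhang, Li and Chen \cite{Han} defined strong current-state opacity (SCSO) and strong initial-state opacity (SISO). They verified these and Inf-SSO by a concurrent composition with at most $n2^n$ states, where $n$ is the number of states of the system. The construction was later used for enforcement \cite{HZL}.

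What does the stronger guarantee cost? Worst-case analysis finds no difference. The standard notions are PSPACE-complete and reduce to one another \cite{CDM,WL,BM21}, and exponential time is needed under standard hypotheses \cite{BMO}. Strong $K$-step opacity is also PSPACE-complete and reduces to its standard version \cite{BM23}. These results concern specially designed plants. Yin \cite{Yin} lists the complexity of opacity beyond the worst case among the open challenges of the area.

The two families do differ in structure. The observers used for standard opacity do not depend on the secret. The observer used for strong opacity is that of the plant \emph{with its secret states deleted}, and deleting states can enlarge an observer. In this paper we measure this effect on random plants with independent transitions. We assume that there are at least two observable events and that, under each of them, the expected number of successors of a state is a constant larger than one. The secret is a specification written for a given plant, so we allow it to depend on the plant. Our results, which hold with high probability, are as follows.

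\begin{itemize}
\item \textbf{Secret states can program the plant.} Let there be $\lceil\log^6n\rceil$ initial states. Given a linear-space machine and a length $N\le n/\log^{O(1)}n$, one can efficiently assign to every input of length $N$ a set of $N\log^{O(1)}n$ secret states, so that SCSO, SISO and Inf-SSO fail exactly for the accepted inputs (Theorem~\ref{th:4.2}). No transition of the plant is changed. In this sense strong opacity is PSPACE-hard on almost every such plant, and under the randomized exponential time hypothesis it needs time $2^{n/\log^{O(1)}n}$ (Corollary~\ref{co:4.2}).
\item \textbf{The exponent is the number of secret states.} For every set of $s\le n/\log^{12}n$ secret states, the method of \cite{Han} runs in time $n^{O(s+1)}$ (Theorem~\ref{th:3.1}). The exponent is tight up to polylogarithmic factors, without any complexity assumption (Corollary~\ref{co:4.1}).
\item \textbf{Standard and strong opacity are separated.} The case $s=0$ of the upper bound shows that, on the same plants, the four standard notions can be verified in polynomial time for every secret set, whatever its size (Corollary~\ref{co:3.1}).
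\end{itemize}

Our model is the independent-transition version of the one that Tabakov and Vardi \cite{TV} studied experimentally, with unequal densities and unobservable events allowed. The subset construction is small for dense random automata \cite{BC,CDKN}, and is superpolynomial on average for a random deterministic automaton with one added transition \cite{CDKN}. Those results do not treat subautomata selected by an adversary. Our embedding theorem is an analogue, for induced and synchronized subautomata, of the theorem of Kleinberg and Rubinfeld \cite{KR} that expanders contain all graphs with $n/\log^{O(1)}n$ vertices and edges as minors. We borrow three further ideas: the selection of disjoint paths by the local lemma \cite{BFU}, the comparison of long thin neighborhoods with a branching process conditioned to die out (see \cite{RW}), and the encoding of computations by universality of automata \cite{MS,KRS}.

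Section~\ref{sec2} fixes the model. Section~\ref{sec3} proves the upper bound, together with connectivity properties that are used again in Section~\ref{sec4} for the lower bounds. Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

\subsection{System model}

A \emph{plant} is a triple $G=(X,\Sigma,\delta)$ with a set $X$ of $n$ states, a set $\Sigma$ of events partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and a transition function $\delta:X\times\Sigma\to2^X$. A \emph{system} is a plant with a set $X_0$ of initial states and a set $X_S$ of secret states.

A \emph{run} is a finite sequence of consecutive transitions, starting at any state. Its \emph{observation} is the word formed by its observable events. The \emph{time} of an occurrence of a state in a run is the number of observable events before it. For $S\subseteq X$, the plant $G-S$ is obtained by deleting $S$ and all incident transitions. For $A\subseteq X\setminus S$ and $w\in\Sigma_o^*$, let $\Est_S(A,w)$ be the set of last states of the runs of $G-S$ that start in $A$ and have observation $w$.

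\subsection{Standard opacity and strong opacity}

Let $D(w)$ be the set of states of $G$ at which a run with observation $w$ starts. We use the following characterizations of the standard notions \cite{WL,YL}. A system is \emph{initial-state opaque} if no set $X_0\cap D(w)$ is a nonempty subset of $X_S$. It is \emph{$K$-step opaque} if no set $\Est_\emptyset(X_0,w)\cap D(w')$ with $|w'|\le K$ is a nonempty subset of $X_S$. The cases $K=0$ and $K=\infty$ are \emph{current-state} and \emph{infinite-step opacity}.

An \emph{alibi} for $w\in\Sigma_o^*$ is a run of $G-X_S$ that starts in $X_0\setminus X_S$ and has observation $w$.

\begin{definition}[Strong opacity \cite{Han}]\label{de:2.1}
A system is SCSO (resp., SISO, Inf-SSO) if there is an alibi for the observation of every run from $X_0$ that ends in (resp., starts in, visits) a secret state.
\end{definition}

In the notation of \cite{Han}, the states of the observer $Obs(G_{dss})$ are the nonempty sets $\Est_{X_S}(X_0\setminus X_S,w)$. The states of the \emph{concurrent composition} are the pairs
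\[
\big(x,\ \Est_{X_S}(X_0\setminus X_S,w)\big),
\]
where $x$ ends a run of $G$ with observation $w$ from $X_0$ (for SISO, from $X_0\cap X_S$). Each strong notion is decided by inspecting the pairs whose second component is empty \cite[Theorems 3.1, 4.1 and 5.1]{Han}. This takes time polynomial in $n$ and the size of $Obs(G_{dss})$.

\begin{example}\label{ex:2.1}
Take any automaton and add a state $z$ that has transitions to and from every state, including itself, under every observable event. After two observations the estimate is the whole state set. The standard notions are therefore easy to check for every secret. For $X_S=\{z\}$, however, $Obs(G_{dss})$ is the observer of the original automaton, which may be exponentially large. In this example the hard automaton was placed in the plant beforehand. We will see that a random plant already contains it.
\end{example}

\subsection{Random plants}

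\begin{definition}[Supercritical random plant]\label{de:2.2}
Fix $\Sigma$ with $|\Sigma_o|\ge2$, and fix rational \emph{densities} $c_\sigma>1$ for $\sigma\in\Sigma_o$ and $c_\sigma\ge0$ for $\sigma\in\Sigma_{uo}$. In the random plant on $n$ states, each $(x,\sigma,y)\in X\times\Sigma\times X$ is a transition with probability $c_\sigma/n$, independently of all others.
\end{definition}

From now on $G$ is this plant and $n$ is large. Reversing all transitions preserves the distribution of $G$. We write w.h.p.\ for ``with probability $1-o(1)$ as $n\to\infty$''. Logarithms are natural, and constants may depend on the densities. We fix $\lambda$ with $1<\lambda<\min_{\sigma\in\Sigma_o}c_\sigma$ and put
\[
u=\sum_{\sigma\in\Sigma_{uo}}c_\sigma,\qquad
\ell=\Big\lceil\frac{2\log n}{\log\lambda}\Big\rceil,\qquad
T=\Big\lfloor\frac n{\log^3n}\Big\rfloor,\qquad
n'=n-\Big\lceil\frac n{\log n}\Big\rceil .
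\]
A set $S\subseteq X$ is \emph{small} if $|S|\le n/\log^{12}n$. There are $\exp(O(n/\log^{11}n))$ small sets, and $n^{O(1)}$ words of length $O(\ell)$.

For a fixed small $S$ we reveal $G-S$ gradually, and we \emph{mark} states along the way. An unmarked state outside $S$ is \emph{new}. A \emph{search} from a set $A$ of marked states under $\sigma$ takes $n'$ new states and tests them one at a time for a $\sigma$-transition from $A$. It marks those that have one, and stops once it has found a prescribed number. A \emph{backward search} tests for transitions into $A$.

Each argument below marks $O(n/\log^2n)$ states, so $n'$ new states are always available. No state is searched from twice with the same event and direction. A forward search tests transitions with a marked source and a new target, and a backward search does the opposite. Since marks are never removed, no transition is tested twice.

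If $|A|=m\le T$, the number of $\sigma$-successors of $A$ among the $n'$ states is binomial with mean
\begin{equation}\label{eq:mean}
n'\big(1-(1-c_\sigma/n)^m\big)\ \ge\ c_\sigma m\,(1-2/\log n).
\end{equation}
A \emph{growth step} under $\sigma\in\Sigma_o$ replaces $A$ by $\min(\lceil\lambda m\rceil,T)$ new $\sigma$-successors. By \eqref{eq:mean} and the Chernoff bound, it fails with probability at most $e^{-\gamma m}$, for a constant $\gamma>0$.

\section{Strong opacity with few secret states}\label{sec3}

We divide long runs into two kinds. Runs that pass through rapidly expanding states all contribute the same set to an estimate. The other runs are confined to few transitions.

\subsection{Notion of thick states}

\begin{definition}\label{de:3.1}
Let $v,v'\in\Sigma_o^\ell$. A state $x$ is \emph{thick} for $v$ in $G-S$ if it reaches at least $T$ states by runs of $G-S$ with observation $v$ and at most $2\ell$ transitions. It is \emph{co-thick} for $v$ if at least $T$ states reach it by such runs. A \emph{pivot} for $(v,v')$ is a state that is co-thick for $v$ and thick for $v'$.
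\end{definition}

An infinite word $w=w_1w_2\cdots$ over $\Sigma_o$ defines a branching process. An individual of type $t\ge0$ has $\mathrm{Poisson}(c_{w_{t+1}})$ children of type $t+1$ and, independently, $\mathrm{Poisson}(u)$ children of type $t$. Let $q_t$ be the probability that its family dies out. Then
\begin{equation}\label{eq:q}
\log(1/q_t)=c_{w_{t+1}}(1-q_{t+1})+u(1-q_t).
\end{equation}
There are constants with $0<q_-\le q_t\le q_+<1$ for all $w$ and $t$. Indeed, the individual may have no children, and the process dominates the supercritical process with $\mathrm{Poisson}(\lambda)$ offspring. Finite words are extended arbitrarily when $q_t$ is needed.

\begin{lemma}\label{le:3.1}
Fix $\eta>0$. Let $S$ be a fixed small set, and let $F\subseteq X\setminus S$ be fixed with $|F|\le n/\log^4n$.
\begin{enumerate}
\item[(a)] Let $x_1,\dots,x_J\in F$ be distinct and let $t_1,\dots,t_J\ge0$. Conditionally on all transitions between states of $F$, the probability that no $x_i$ is thick for $w_{t_i+1}\cdots w_{t_i+\ell}$ in $G-S$ is at most $2\prod_i(q_{t_i}+\eta)$.
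\item[(b)] For $v,v'\in\Sigma_o^\ell$, the probability that $F$ contains no pivot for $(v,v')$ in $G-S$ is at most $2e^{-\Omega(|F|)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Mark $F$. A \emph{trial} at $(x,t)$ has two phases and depends on constants $g\le h$.

The first phase starts a queue with $(x,t)$. To process $(y,t')$, it searches from $\{y\}$ for up to $h$ successors under $w_{t'+1}$ and under each unobservable event. It queues them with times $t'+1$ and $t'$, respectively. The phase succeeds as soon as a processed state has $g$ observable successors. These form a set $A$ with a common time at most $t+h$. The phase fails if the queue empties or if $h$ states have been processed without success.

The phase makes a bounded number of searches, whose binomial distributions converge to the Poisson distributions above. If the queue empties before $h$ states are processed, no search has reached its limit $h$, and the whole family has died out. This has probability at most $q_t+o(1)$. Each processed state has $g$ observable successors with probability at least some $p_g>0$. So the other kind of failure has probability at most $(1-p_g)^h$.

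The second phase applies growth steps to $A$ along $w$ until time $t+\ell$, and stops if a step fails. It fails with probability at most $\sum_{m\ge g}e^{-\gamma m}+\ell e^{-\gamma T}$. Since $\lambda^{\ell-h}\ge T$, success yields $T$ states reached by runs with at most $\ell+h$ transitions, so $x$ is thick. We choose $g$ and then $h$ so that a trial fails with probability at most $q_t+\eta$, whatever earlier trials have revealed.

The \emph{waste} of a failed trial is the number of states it marked, capped at $T$. A successful trial has waste $0$. The first phase marks $O(1)$ states, and a trial that fails at a set of size $m<T$ has marked $O(m)$ states. Hence the waste $W$ has an exponential tail, and $\mathbb E[e^{\beta W}\mid\text{past}]\le2$ for a constant $\beta>0$.

Run trials at $(x_1,t_1),(x_2,t_2),\dots$, and stop at the first success or when the total waste reaches $T$. This marks $O(T\ell)$ states and tests no transition inside $F$. If no $x_i$ is thick, then all $J$ trials fail or the total waste reaches $T$. The probability of this is at most
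\[
\prod_i(q_{t_i}+\eta)+2^Je^{-\beta T}.
\]
As $J=o(T)$, the second term is at most $q_-^J$. This proves (a).

(b) At a state of $F$, run a forward trial for $v'$ and a backward trial for $v$ together. Perform both first phases, then alternate their growth steps, and stop at the first failure. The two halves test different transitions, so both succeed with probability at least $(1-q_+)^2/4$ for suitable $g$ and $h$. The waste again has an exponential tail. Now repeat the last paragraph for the states of $F$.
\end{proof}

\begin{lemma}\label{le:3.2}
W.h.p.\ the following hold in $G-S$ for every small $S$ and all $v,v'\in\Sigma_o^\ell$.
\begin{enumerate}
\item[(a)] There is a pivot for $(v,v')$.
\item[(b)] If $x$ is thick for $v$, $y$ is co-thick for $v'$, and $z\in\Sigma_o^*$ is nonempty, then some run from $x$ to $y$ has observation $vzv'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{le:3.1}(b) with $|F|=\lfloor n/\log^4n\rfloor$ and a union bound.

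For (b), first let $|z|\le2\ell+1$, and fix $S,x,y,v,v',z$. Let level $j$ consist of the pairs $(x',t)$ such that a run of $G-S$ with $j$ transitions leads from $x$ to $x'$ and has observation $v_1\cdots v_t$. Reveal the levels in order. If $x$ is thick, there is a first level $j\le2\ell$ in which at least $T/(2\ell+1)$ states appear for the first time. Stop there. We have revealed only transitions that leave the set $U$ of states of earlier levels, and $|U|<T$. Among the states that have just appeared, choose a set $A$ of
\[
T_1=\Big\lfloor\frac{T}{(2\ell+1)(\ell+1)}\Big\rfloor=\Theta\Big(\frac n{\log^5n}\Big)
\]
states with a common time $t$. Working backward from $y$, we obtain sets $U'$ and $B$ in the same way. Transitions with source outside $U$ and target outside $U'$ are still unrevealed.

Mark $U\cup U'\cup A\cup B$. Apply growth steps to $A$ along $v_{t+1}\cdots v_\ell$ and all letters of $z$ but the last. Apply backward growth steps to $B$ along the rest of $v'$. These $O(\ell)$ steps all succeed, except with probability $O(\ell e^{-\gamma T_1})$. They end with sets $A^*$ and $B^*$ of size at least $T_1$. The set $A^*$ avoids $U$ and has not been searched forward, and $B^*$ avoids $U'$ and has not been searched backward. So the transitions from $A^*$ to $B^*$ are unrevealed. The probability that none carries the last letter of $z$ is at most $e^{-T_1^2/n}$. The total failure probability is $\exp(-\Omega(n/\log^{10}n))$, which allows a union bound over all choices.

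If $|z|\ge2\ell+2$, write $z=\sigma v''v'''z'$ with $\sigma\in\Sigma_o$, $|v''|=|v'''|=\ell$ and $z'$ nonempty. Take a pivot for $(v'',v''')$. It is reached from $x$ with observation $v\sigma v''$. By induction on $|z|$, it reaches $y$ with observation $v'''z'v'$.
\end{proof}

\subsection{Runs without thick states}

Let $\kappa<1$ be the maximum of $q\log(1/q)/(1-q)$ on $[q_-,q_+]$. Fix $\theta>0$ with $\kappa e^{3\theta}\le1$, and put $L=\lceil\theta^{-1}\log n\rceil$.

Let $|w|=2L+1+\ell$. A run of $G-S$ with observation $w_1\cdots w_{2L+1}$ is \emph{thin} for $w$ if, for each $t$, no state that it visits at time $t$ is thick for $w_{t+1}\cdots w_{t+\ell}$. Its \emph{middle transition} is its $(L+1)$-st observable transition.

\begin{lemma}\label{le:3.3}
There is a constant $C_1$ such that, w.h.p., for every small $S$ and every $w$, the thin runs for $w$ have at most $C_1(|S|+1)\log n$ distinct middle transitions.
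\end{lemma}

\begin{proof}
Fix $S$ and $w$. We cover the middle transitions by a subgraph $H$, built from \emph{pieces}, and then count the possibilities for $H$.

\emph{Construction.} Start with $H$ empty. While some thin run has its middle transition outside $H$, let this transition start a piece. Append the next transition of the run as long as the following three conditions hold:
\begin{itemize}
\item the last state of the piece is outside $H$;
\item it occurs nowhere else in the piece;
\item fewer than $L$ transitions have been appended.
\end{itemize}
Then extend the piece backward by the symmetric rule, and add it to $H$.

The inner states of a piece are distinct and were outside $H$. An appended transition has a source that no earlier transition of the piece has, and a prepended one has such a target. So the transitions of the piece are distinct. They were all outside $H$, because each is the chosen middle transition or has an inner endpoint.

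Call an end of the piece \emph{tied} if it was in $H$ or equals an inner state. If the two ends are equal and not tied, the piece is a \emph{cycle}. Any other end that is not tied is \emph{free}. A piece with a free end has more than $L$ transitions. The piece \emph{owns} its inner states and its ends that are not tied. Every state of $H$ is owned by exactly one piece.

\emph{Counting.} Fix $J\le n/(2\log^4n)$. Let $P_J$ be the probability that $H$ has exactly $J$ transitions at some stage. A candidate for this stage is a set of pieces, each with the time of its first state. It has at most $2J$ states. It can occur only if its $J$ transitions are present and its inner states are not thick at their times. Apply Lemma~\ref{le:3.1}(a) with $\eta=(e^\theta-1)q_-$. The candidate occurs with probability at most
\begin{equation}\label{eq:cand}
2\prod_{\text{transitions}}\frac{c_\sigma}n\ \prod_{\text{inner states}}e^\theta q_t .
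\end{equation}

Consider the event sequences $\sigma_1\cdots\sigma_j$ that agree with $w$ from time $t_0$, and let $t_i$ be the time after $\sigma_i$. By \eqref{eq:q},
\[
q_t\big(c_{w_{t+1}}(1-q_{t+1})+u(1-q_t)\big)\le\kappa(1-q_t).
\]
Induction on $j$ gives
\begin{equation}\label{eq:kappa}
\sum_{\sigma_1\cdots\sigma_j}(1-q_{t_j})\prod_{i=1}^jc_{\sigma_i}q_{t_{i-1}}\le\kappa^j .
\end{equation}

Multiply \eqref{eq:cand} by $e^{\theta J}$, charging $e^\theta$ to each transition, and sum over the choices for one piece with $j$ transitions. There are $O(L)$ starting times. By \eqref{eq:kappa}, the events contribute $O((\kappa e^{2\theta})^j)=O(e^{-\theta j})$. An owned state has at most $n$ choices. Once the owned states of all pieces are chosen, a tied end has at most $2J$ choices. Together with the factor $n^{-j}$, the states contribute at most $1$ for a cycle, $4J^2/n$ for two tied ends, and $O(n)$ when there is a free end. So one piece contributes at most
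\[
\omega=O(L)\Big(\sum_{j\ge1}e^{-\theta j}\Big(1+\frac{J^2}n\Big)+n\sum_{j>L}e^{-\theta j}\Big)=O(\log n)+o(J).
\]
A set of $i$ pieces has $i!$ orderings. Therefore $e^{\theta J}P_J\le2\sum_i\omega^i/i!=2e^\omega$, and
\[
P_J\le n^{O(1)}e^{-\theta J/2}.
\]

Suppose that there are more than $J_0=C_1(|S|+1)\log n$ middle transitions. Then some stage has $J_0<J\le J_0+2L+1$. There are at most $n^s$ sets of size $s$, and $n^{O(1)}$ words. If $C_1$ is large enough, the union bound gives a failure probability at most $\sum_{s\ge0}n^{-s-1}=o(1)$.
\end{proof}

\subsection{Verifying standard and strong opacity}

\begin{theorem}\label{th:3.1}
There is a constant $C$ such that a supercritical random plant has the following property w.h.p. For every $X_0$ and every $X_S$ of size $s\le n/\log^{12}n$, the observer $Obs(G_{dss})$ and the concurrent compositions have at most $n^{C(s+1)}$ states.
\end{theorem}

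\begin{proof}
Assume that Lemma~\ref{le:3.2} holds for $G$, and that Lemma~\ref{le:3.3} holds for $G$ and its reverse. Put $S=X_S$. Fix $W=w\sigma w'$ with $\sigma\in\Sigma_o$ and $|w|=|w'|=2L+1+\ell$. We give a list of at most $2C_1(s+1)\log n+1$ sets, depending only on $S$ and $W$, such that every $\Est_S(A,W)$ is a union of sets from the list.

Consider a run of $G-S$ from $A$ with observation $W$. It suffices to find a listed set that contains its last state and is contained in $\Est_S(A,W)$.

Suppose that its initial part, up to the $(2L+1)$-st observable transition, is thin for $w$. Take the set of states reached from the target of the middle transition under the rest of $W$. This set has both required properties, and Lemma~\ref{le:3.3} bounds the number of such sets. The same argument applies if the final part of the run is thin for the reverse of $w'$ in the reversed plant.

Otherwise, the run visits a state $x$ that is thick for the next $\ell$ letters, which lie inside $w$. It also visits a state that is co-thick for the previous $\ell$ letters, which lie inside $w'$. Let $B$ be the union of the sets $\Est_S(\{y\},W_{t+1}\cdots W_{|W|})$ over all $(y,t)$ such that the positions $t-\ell+1,\dots,t$ lie inside $w'$ and $y$ is co-thick for $W_{t-\ell+1}\cdots W_t$. The run ends in $B$. By Lemma~\ref{le:3.2}(b), $x$ reaches every such $y$ at its time $t$, so $B\subseteq\Est_S(A,W)$. We add the single set $B$ to the list.

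Every word of length at least $|W|$ ends with some such $W$. There are $n^{O(1)}$ choices of $W$, and $n^{O(1)}$ shorter words. So the observer has at most $n^{O(1)}2^{2C_1(s+1)\log n+1}$ states. A concurrent composition has at most $n$ states for each of these and for the empty set.
\end{proof}

\begin{corollary}\label{co:3.1}
For a supercritical random plant, w.h.p.\ the following hold for all $X_0$ and $X_S$.
\begin{enumerate}
\item[(a)] Current-state, initial-state, $K$-step (for any $K$) and infinite-step opacity can be verified in polynomial time.
\item[(b)] If $s=|X_S|\le n/\log^{12}n$, then SCSO, SISO and Inf-SSO can be verified in time $n^{O(s+1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) is immediate. For (a), apply Theorem~\ref{th:3.1} with no deleted states to $G$ and to its reverse. There are $n^{O(1)}$ sets $\Est_\emptyset(X_0,w)$ and $n^{O(1)}$ sets $D(w')$. Breadth-first search lists them, each $D(w')$ with the least possible $|w'|$. It remains to inspect the intersections described in Section~\ref{sec2}.
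\end{proof}

\section{Strong opacity with many secret states}\label{sec4}

Fix distinct $a,b\in\Sigma_o$. We look inside $G$ for a given automaton over $\{a,b\}$, with every transition stretched into a path of one common length. Declaring the other successors of these paths secret then forces alibis to follow the automaton. However, the plant also generates observations that do not fit the stretched form, and these need alibis too. We provide them by embedding many copies of the automaton, so that after an unexpected event some copy escapes into the rest of the plant.

\subsection{Paths of equal length}

Fix a set $Z\subseteq X$ of size $\lfloor n/(2\log^{12}n)\rfloor$. Let $G'$ consist of the $a$-transitions and the unobservable transitions of $G-Z$. An \emph{$a$-walk} is a run of $G'$ that uses only $a$-transitions. It is \emph{clean} if its states are distinct and $G'$ has no transition between them other than those of the walk. Two walks \emph{touch} if they share a state or are joined by a transition of $G'$.

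\begin{lemma}\label{le:4.1}
There are a constant $C_2$ and a length $\Lambda=O(\log n)$ with the following property. W.h.p.\ one can compute from $G'$, in polynomial time, sets $V^+,V^-\subseteq X\setminus Z$ of size $\Omega(n)$ and, for each $(x,y)\in V^+\times V^-$, an $a$-walk $\pi(x,y)$ of length $\Lambda$ from $x$ to $y$, such that
\begin{enumerate}
\item[(a)] at most $n\log^{C_2}n$ of these walks are not clean;
\item[(b)] each of them touches at most $n\log^{C_2}n$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=c_a$ and
\[
h_0=\Big\lceil\frac{6\log\log n}{\log\lambda}\Big\rceil,\qquad
h_1=\Big\lceil\frac{\log n}{2\log c}\Big\rceil,\qquad
\Lambda=2(h_0+h_1)+1.
\]
Then $c^\Lambda\le n\log^{O(1)}n$. Distances refer to $a$-walks. Let $V^+$ consist of the states $x$ such that, for some $j\le h_0$, at least $\log^4n$ states are at distance exactly $j$ from $x$. Define $V^-$ in the same way in the reversed plant.

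\emph{The sets are large.} From a state $x$, search for $g$ new $a$-successors, where $g$ is a large constant, and then apply $h_0-1$ growth steps under $a$. This marks $\log^{O(1)}n$ states and succeeds with probability at least a constant $p>0$. On success at least $\log^5n$ states lie within distance $h_0$ of $x$, so $x\in V^+$. Apply this procedure in turn to a fixed block of $\lceil\log n\rceil$ states. With probability $1-o(1)$, at least a fraction $p/2$ of the block lies in $V^+$. Partition $X\setminus Z$ into such blocks and a remainder. By Markov's inequality, w.h.p.\ half of the blocks have this property. Hence $|V^+|=\Omega(n)$, and likewise for $V^-$.

\emph{The walks exist.} Fix $x$ and $y$. Explore forward from $x$ and backward from $y$, each up to the first distance at which there are at least $\log^4n$ states, and keep $\lceil\log^4n\rceil$ of these states. If $x\in V^+$ and $y\in V^-$, both distances are at most $h_0$. Continue as in Lemma~\ref{le:3.2} to depth $h_0+h_1$ on each side, but let a step replace $m$ states by
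\[
\min\big(\lceil cm(1-3/\log n)\rceil,\ T\big)
\]
states. By \eqref{eq:mean} and the Chernoff bound, such a step fails with probability $e^{-\Omega(m/\log^2n)}\le e^{-\Omega(\log^2n)}$. Each side makes at least $h_1$ steps, so both final sets have at least $\sqrt n\log n$ states. An $a$-transition joins them, except with probability $e^{-\log^2n}$. So w.h.p.\ every pair in $V^+\times V^-$ is joined by an $a$-walk of length $\Lambda$. Choose one by dynamic programming.

\emph{Growth of neighborhoods.} If at most $m$ states are at distance $j$ from $x$, the number at distance $j+1$ is dominated by a binomial variable with mean at most $cm$. Put $m_0=\log^2n$ and $m_{j+1}=cm_j+\sqrt{cm_j}\log n$, so that $m_j=O(c^j\log^2n)$. By the Chernoff bound, the probability that the bound $m_j$ is first exceeded at a given distance $j$ is $e^{-\Omega(\log^2n)}$. Thus w.h.p., for all $x$ and all $j\le\Lambda$, in both directions,
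\begin{equation}\label{eq:ball}
\text{at most } c^j\log^3n \text{ states lie within distance } j \text{ of } x .
\end{equation}

\emph{Proof of (b).} By \eqref{eq:ball}, a given state is the $i$-th state of at most $c^\Lambda\log^6n$ chosen walks. W.h.p.\ every state is incident with at most $\log n$ transitions. Summing over $i$ and over the states of a walk and their neighbors gives (b).

\emph{Proof of (a).} A walk that is not clean has a subwalk that is either a simple cycle or a simple path with a further transition of $G'$ between its ends. Let $N_j$ be the number of such $a$-walks of length $j$ in $G'$. Each of these structures has as many transitions as states, so $\mathbb E N_j=O(c^j)$. Hence w.h.p.\ $\sum_{j\le\Lambda}c^{-j}N_j\le\log^2n$. By \eqref{eq:ball}, the number of pairs $(x,y)$ whose walk contains such a subwalk is at most
\[
\sum_{j\le\Lambda}N_j(\Lambda+1)c^{\Lambda-j}\log^6n\le n\log^{O(1)}n.\qedhere
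\]
\end{proof}

\subsection{Embedding an automaton by choosing secret states}

A nondeterministic automaton $\A$ over $\{a,b\}$ is \emph{$d$-bounded} if it has at most $d$ initial states and every state has at most $d$ incoming and $d$ outgoing transitions. For a set $R$ of its states, $\A-R$ \emph{generates} a word if the word labels a run from an initial state that avoids $R$. It is \emph{universal} if it generates every word.

We use the algorithmic local lemma of Moser and Tardos \cite{MT}. Suppose that finitely many bad events $E$ are determined by independent variables. Write $E'\sim E$ if $E'\ne E$ shares a variable with $E$. Suppose that numbers $x_E\in(0,1)$ satisfy $\Pr(E)\le x_E\prod_{E'\sim E}(1-x_{E'})$. Then repeatedly resampling the variables of an occurring bad event avoids all bad events after at most $\sum_Ex_E/(1-x_E)$ resamplings in expectation.

\begin{theorem}\label{th:4.1}
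For every $d$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Fix $X_0$ with $\log^6n\le|X_0|\le n/\log^{13}n$, and a $d$-bounded automaton $\A$ whose state set $Q$ has size $m\le n/\log^Cn$. Given a supercritical random plant, the algorithm outputs sets $S_*\subseteq X$ and $S_p\subseteq X$ for $p\in Q$. W.h.p., uniformly in $X_0$ and $\A$, they have total size at most $|X_0|+m\log^Cn$, and the following hold for every $R\subseteq Q$ and $X_S=S_*\cup\bigcup_{p\in R}S_p$.
\begin{enumerate}
\item[(i)] If $\A-R$ generates all words of length $j$, then every word in $\Sigma_o^j$ has an alibi.
\item[(ii)] If $\A-R$ is not universal, then some word has no alibi.
\item[(iii)] Every word in $\Sigma_o^*$ of length greater than $2\ell$ is the observation of a run of $G$ that starts and ends in $X_0\cap X_S$.
\end{enumerate}
In particular, each of SCSO, SISO and Inf-SSO holds if and only if $\A-R$ is universal.
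\end{theorem}

\begin{proof}
Choose $Z\supseteq X_0$, and split $X_0$ into fixed halves $X_0'$ and $X_0''$. Let $\B$ be the disjoint union of $r=\lceil\log^5n\rceil$ copies of $\A$. We call the states of $\B$ \emph{nodes}. The algorithm inspects only $a$-transitions, unobservable transitions, and $b$-transitions with source in $Z$. We call these the \emph{building transitions}. Condition on a graph $G'$ that satisfies Lemma~\ref{le:4.1}.

\medskip\noindent\emph{Step 1: candidates for the nodes.}
The \emph{type} of a node records whether it is initial, its number $i$ of incoming transitions, and its numbers $j_a,j_b$ of outgoing $a$- and $b$-transitions. There are $O(1)$ types. The \emph{pool} of a type consists of the states $z$ such that
\begin{itemize}
\item $z\in X_0'$ if the type is initial, and $z\in Z\setminus X_0$ otherwise;
\item no building transition joins $z$ with a state of $Z$, and no unobservable transition is incident with $z$;
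\item $z$ has exactly $i$ incoming $a$-transitions, all from $V^-$;
\item $z$ has exactly $j_a$ outgoing $a$-transitions and $j_b$ outgoing $b$-transitions, all into $V^+$.
\end{itemize}
A state of $Z$ is joined with $Z$ with probability $o(1)$. By Markov's inequality, w.h.p.\ at least half of $X_0'$ and half of $Z\setminus X_0$ are not. Each of these states satisfies the remaining conditions independently, with probability $\Omega(1)$. So w.h.p.\ initial types have pools of size $\Omega(|X_0|)$, and the other types have pools of size $\Omega(|Z|)$.

For each state in a pool, list its $a$-predecessors, its $a$-successors and its $b$-successors, each in random order. The entries are its \emph{ports}. Conditionally on the pools, all these lists are independent and uniformly random lists of distinct elements of $V^-$ or $V^+$.

\medskip\noindent\emph{Step 2: choosing the embedding.}
Let $\varphi$ send each node independently to a uniformly random state of its pool. Number the incoming transitions, the outgoing $a$-transitions and the outgoing $b$-transitions of each node. A transition $e$ of $\B$ then receives a port $x_e\in V^+$ at the image of its source and a port $y_e\in V^-$ at the image of its target. Put $\pi_e=\pi(x_e,y_e)$. The bad events are as follows.
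\begin{enumerate}
\item[(B1)] Two given nodes have the same image.
\item[(B2)] For a given $e$, $\varphi$ is injective on the set of ends of $e$, and $\pi_e$ is not clean.
\item[(B3)] For given $e\ne e'$, $\varphi$ is injective on the set of their ends, and $\pi_e$ touches $\pi_{e'}$.
\end{enumerate}
Two different entries of the port lists take given values with probability $O(n^{-2})$, and four do so with probability $O(n^{-4})$. By Lemma~\ref{le:4.1}, an event (B2) or (B3) therefore has probability $O(n^{-1}\log^{C_2}n)$ when averaged over the ports. For fixed ports, its probability depends only on the types of the nodes, on which ends coincide, and on the list entries used. There are $O(1)$ such patterns. By Markov's inequality, w.h.p.\ the ports are such that all these probabilities are at most $n^{-1}\log^{C_2+1}n$.

For such ports, the probabilities of the bad events that involve a given node add up to
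\[
O\Big(\frac r{|X_0|}+\frac{rm}{|Z|}+\frac{rm\log^{C_2+1}n}n\Big)=o(1),
\]
provided that $C$ is large enough. Each event involves at most four nodes. So the local lemma applies with $x_E=2\Pr(E)$, after events of probability zero are discarded. W.h.p.\ it finds within $n$ resamplings a map $\varphi$ that avoids all bad events.

Let $H$ consist of the images of the nodes and the states of the walks $\pi_e$. The walks are clean and do not touch, and every port of a node image is an end of its own walk. So the building transitions inside $H$ are exactly those obtained from $\B$ by replacing each transition $p\xrightarrow{\sigma}p'$, denoted $e$, with the path
\begin{equation}\label{eq:path}
\varphi(p)\xrightarrow{\ \sigma\ }x_e\xrightarrow{\ a^\Lambda\ }y_e\xrightarrow{\ a\ }\varphi(p').
\end{equation}
Let $S_*$ consist of the states outside $H$ that belong to $X_0$ or are targets of building transitions from $H$. For $p\in Q$, let $S_p$ consist of the images of the $r$ copies of $p$. We have $|H|=O(rm\Lambda)$, and w.h.p.\ all degrees are at most $\log n$. For large $C$, this gives the size bound and shows that $F=Z\cup H\cup S_*$ is small. Note that $X_S\subseteq F$ for every $R$.

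\medskip\noindent\emph{Step 3: escape routes.}
For $v,v'\in\Sigma_o^\ell$, let $Y_{v,v'}$ be the set of states from which every word beginning with $vv'$ can be observed in $G-F$. Lemma~\ref{le:3.2} holds for all small sets at once, so it applies to $F$. A pivot for $(v,v')$ can generate every word that begins with $v'$, by part (b) and the existence of co-thick states. At least $T$ states reach this pivot under $v$. Hence w.h.p.\ $|Y_{v,v'}|\ge T$ for all $v,v'$.

A \emph{position} is a state of $\A$, or a transition of $\A$ together with an index in $\{0,\dots,\Lambda\}$. Each position has $r$ copies in $H$. An observable event is \emph{unexpected} at a position of the first kind if it is neither $a$ nor $b$, and at a position of the second kind if it is not $a$.

Copies of positions of the second kind lie outside $Z$. So a transition that leaves a copy under an unexpected event is not a building transition. It is not a transition of $G-F$ either. Condition on the building transitions, on the random choices of the algorithm, and then on $G-F$. These transitions keep their original distribution. If $|Y_{v,v'}|\ge T$, the probability that no copy of a given position has a transition into $Y_{v,v'}$ under a given unexpected event is at most $e^{-rT/n}=e^{-\Omega(\log^2n)}$. There are $n^{O(1)}$ choices. So w.h.p.\ such a transition exists for every position, every unexpected event and all $v,v'$.

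\medskip\noindent\emph{Step 4: correctness.}
The \emph{code} of a word over $\{a,b\}$ replaces each letter $\sigma$ by $\sigma a^{\Lambda+1}$. Call a word \emph{legal} if it is a prefix of a code. Fix $R$. The non-secret initial states are the images of the initial nodes that are not copies of states in $R$.

An alibi for a legal word follows the paths \eqref{eq:path}. Indeed, by induction it reads $b$ only at node images, so it uses only building transitions, and those that leave $H$ enter $S_*$. Conversely, a run of $\A-R$ gives an alibi for its code in each of the $r$ copies. Thus the code of a word has an alibi if and only if $\A-R$ generates the word. This proves (ii).

For (i), let $w\in\Sigma_o^j$ and let $w'$ be its longest legal prefix. Then $w'$ is a prefix of the code of a word of length $j$. So it has alibis that end at all $r$ copies of one position. If $w'=w$, we are done. Otherwise $w=w'\sigma w''$, where $\sigma$ is unexpected at that position. Extend $w''$ if necessary so that it begins with some $vv'$, where $|v|=|v'|=\ell$. By Step 3, one of the alibis continues under $\sigma$ into $Y_{v,v'}$, and from there under $w''$ inside $G-F$. This run avoids $X_S$.

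For (iii), apply Lemma~\ref{le:3.1}(b) to the fixed set $X_0''$ with $S=\emptyset$. By a union bound, w.h.p.\ $X_0''$ contains a pivot in $G$ for every pair of words. By Lemma~\ref{le:3.2}(b), every word of length greater than $2\ell$ is then observed on a run from $X_0''$ to $X_0''$. Also $X_0''\subseteq S_*$.

Finally, if $\A-R$ is universal, then (i) gives all three strong notions. Otherwise, take a word without an alibi and extend it to length greater than $2\ell$. It still has no alibi, and the run in (iii) violates all three notions.
\end{proof}

\subsection{Complexity of verifying strong opacity}

Let $\M$ be a deterministic one-tape Turing machine with binary inputs that never leaves its input cells. Its tape alphabet is arbitrary and its end cells are marked. Such machines accept exactly the languages decidable in linear space.

\begin{theorem}\label{th:4.2}
For every such $\M$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Fix $X_0$ with $\log^6n\le|X_0|\le n/\log^{13}n$, and let $1\le N\le n/\log^Cn$. Given a supercritical random plant, the algorithm outputs a table from which a set $X_S(\xi)$ is computed in polynomial time for each $\xi\in\{0,1\}^N$. W.h.p.\ the following hold for all $\xi$ simultaneously.
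\begin{enumerate}
\item[(a)] $|X_S(\xi)|\le|X_0|+N\log^Cn$.
\item[(b)] Each of SCSO, SISO and Inf-SSO holds for $X_S(\xi)$ if and only if $\M$ does not accept $\xi$.
\item[(c)] If $\M$ accepts $\xi$ after $\tau$ steps, then every word without an alibi is longer than $\tau$, and $Obs(G_{dss})$ and the concurrent compositions have at least $\tau$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
We give a bounded-degree form of the classical reduction \cite{MS,KRS}. Write the successive configurations of $\M$ on $\xi$, each preceded by a separator, as an infinite word $y$ over a fixed alphabet $\Gamma$. The control state is stored in the scanned cell, and a halting configuration is repeated. There is a fixed function $\psi$ with
\[
y_{i+N+2}=\psi(y_i,y_{i+1},y_{i+2})\qquad(i\ge1).
\]
We may assume that a symbol $f$ occurs exactly in the accepting configurations, and that $|\Gamma|$ is a power of two.

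Define an automaton over $\Gamma$ that depends only on $N$. A \emph{sink} is a state with loops under all symbols, and each transition to a sink described below has its own sink.
\begin{itemize}
\item There are states $(i,\alpha)$ for $1\le i\le N+2$ and $\alpha\in\Gamma$, initial when $i=1$. Under $\alpha$, the state $(i,\alpha)$ moves to all existing states $(i+1,\alpha')$. Under any other symbol it moves to a sink.
\item One further initial state has loops under all symbols. From it the automaton may also read three symbols, store their image $\alpha$ under $\psi$, skip $N-1$ symbols, and then move to a sink under any symbol other than $\alpha$.
\item Finally, every $f$-transition whose target is not a sink is removed.
\end{itemize}
Delete the set $R(\xi)=\{(i,\alpha):\alpha\ne y_i\}$. A word without $f$ is generated by the looping initial state. Consider a word whose first $f$ is at position $j$. If it differs from $y$ within its first $j$ symbols, some run enters a sink at the first difference. If it does not, no run enters a sink up to position $j$, and $f$ ends all runs. So the words that are not generated are exactly those that agree with $y$ up to and including an occurrence of $f$. Such words exist if and only if $\M$ accepts $\xi$, and they are then longer than $\tau$.

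Identify $\Gamma$ with the words over $\{a,b\}$ of a fixed length, and replace each transition by a path. This gives a $d$-bounded automaton $\A$ with $O(N)$ states, where $d$ depends only on $\M$. The automaton $\A-R(\xi)$ is universal if and only if $\M$ does not accept $\xi$. In the accepting case it still generates all words of length $\tau$. One application of Theorem~\ref{th:4.1} gives (a), (b) and the first claim of (c) for all $\xi$.

For the rest of (c), take a shortest word without an alibi. The non-secret estimates of its proper prefixes are nonempty. They are distinct, since otherwise a factor could be removed. So the observer has at least $\tau$ states. By Theorem~\ref{th:4.1}(iii), all these prefixes are observed from $X_0\cap X_S$, so each estimate occurs in both concurrent compositions.
\end{proof}

Together with Theorem~\ref{th:3.1}, this determines the size of the verification structure up to polylogarithmic factors in the exponent.

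\begin{corollary}\label{co:4.1}
There is a constant $C$ with the following property. Fix $X_0$ of size $\lceil\log^6n\rceil$ and $s$ with $\log^Cn\le s\le n$. Let $M_s$ be the largest number of states of a concurrent composition over all secret sets of size at most $s$. For a supercritical random plant, w.h.p.
\[
s/\log^Cn\ \le\ \log_2M_s\ \le\ s\log^Cn .
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:3.1} if $s\le n/\log^{12}n$, and from $M_s\le n2^n$ otherwise. For the lower bound, apply Theorem~\ref{th:4.2} with $N=\lceil s/\log^Cn\rceil$ to a machine that counts through all $N$-bit numbers before it accepts.
\end{proof}

The next consequence applies to every verification method. The \emph{randomized exponential time hypothesis} says that 3-SAT has no bounded-error algorithm whose running time is subexponential in the number of variables. By sparsification \cite{IPZ}, it excludes time $2^{o(\mu)}$ for formulas with $\mu$ clauses.

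\begin{corollary}\label{co:4.2}
There is a constant $C$ with the following property. Fix a rational $0<\varepsilon\le1$, and fix $X_0$ of size $\lceil\log^6n\rceil$. Consider an algorithm that correctly decides one of SCSO, SISO and Inf-SSO. Suppose that, for some $p>0$ and all large $n$, with probability at least $p$ the supercritical random plant is one on which the algorithm halts within $t(n)$ steps for every secret set of size at most $n^\varepsilon$.
\begin{enumerate}
\item[(a)] If $t$ is a polynomial, then $\mathrm{PSPACE}=\mathrm{BPP}$.
\item[(b)] If $t(n)=2^{n^\varepsilon/\log^Cn}$, then the randomized exponential time hypothesis is false.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\M$ decide a language in linear space, and let $C_0$ be its constant in Theorem~\ref{th:4.2}. Given $\xi$ of large length $N$, take $n$ with $n^\varepsilon=\Theta(N\log^{C_0+1}N)$. Then $N\le n/\log^{C_0}n$ and $|X_0|+N\log^{C_0}n\le n^\varepsilon$.

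Draw a plant, compute $X_S(\xi)$, and run the algorithm for $t(n)$ steps. It answers with probability at least $p-o(1)$, and the reduction is wrong with probability $o(1)$. Repeat $O(1/p)$ times and use the first answer. This decides whether $\M$ accepts $\xi$ with bounded error, in time $n^{O(1)}t(n)$.

For (a), let $\M$ decide quantified Boolean formulas. For (b), let $\M$ decide 3-SAT, with a formula of $\mu$ clauses encoded by $N=\Theta(\mu\log\mu)$ bits. With $C=C_0+3$ we get $n^\varepsilon/\log^Cn=O(N/\log^2N)=o(\mu)$.
\end{proof}

\begin{remark}\label{re:4.1}
Some assumption on the initial states is needed. If $|X_0|$ is bounded, then with probability bounded away from zero no transition leaves $X_0$.

Some assumption on the densities is needed as well. Suppose that $c_\sigma+u<1$ for every observable $\sigma$. The count in Lemma~\ref{le:3.3} then applies to all runs of $G$ with $2L+1$ observable events, with $q_t=1$, with $\kappa=\max_{\sigma\in\Sigma_o}c_\sigma+u$, and without Lemma~\ref{le:3.1}. W.h.p.\ it gives $O(\log n)$ middle transitions for each word. Deleting states only removes runs. So the first case in the proof of Theorem~\ref{th:3.1} bounds $Obs(G_{dss})$ by a polynomial for every secret set. For equal densities and no unobservable events, the threshold for the hardness of strong opacity is therefore density one.
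\end{remark}

\section{Concluding remarks}\label{sec5}

On a supercritical random plant, standard opacity can be verified in polynomial time for every secret set. With polylogarithmically many initial states, strong opacity on the same plant is PSPACE-hard as a function of the secret set. Its largest concurrent composition has $2^{n^{1-o(1)}}$ states, which is close to the worst-case bound of \cite{Han}. This does not conflict with the known reductions from strong to standard opacity, because those build a new plant that depends on the secret.

Our lower bounds concern secret sets chosen with knowledge of the plant, and we make no hardness claim for random secret sets. Three questions are left open: the exact power of $\log n$ in Corollary~\ref{co:4.1}, the case in which every state is initial, and the analogous results for random deterministic plants whose ambiguity comes only from unobservable events.

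\end{document}
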